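# A Short Proof that Lifted Cover Inequalities Are Facet Defining for Subgraphs with Bounded Stability Number

Claude

*Autonomous unpublished manuscript*

**Abstract**

Separating rank inequalities with right-hand side $k \geq 1$ for the maximum stable set problem leads to the polytope of the vertex sets that induce a subgraph of stability number at most $k$. Coniglio and Gualandi proved, by total unimodularity and sequential lifting, that every maximal stable set with more than $k$ vertices yields a facet of this polytope.

We prove the same theorem in a few lines from the definition of a facet, by writing each unit vector as a linear combination of points of the face. The proof needs no auxiliary lemma, lifting, induction, or matrix.

**Keywords and phrases** Maximum stable set problem, rank inequalities, lifted cover inequalities, facets, independence systems

## 1 Introduction

Consider a finite simple graph $G=(V,E)$ on $n$ vertices. For $U \subseteq V$, let $\alpha(G[U])$ be the largest size of a stable set contained in $U$. The *rank inequality* $\sum_{i\in U} x_i \leq \alpha(G[U])$ holds for the characteristic vector $x$ of every stable set of $G$.

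To separate rank inequalities with a prescribed right-hand side $k \geq 1$, Coniglio and Gualandi [2] search for a set $U$ of maximum weight with $\alpha(G[U]) \leq k$ (see also their later article [3]). They call this problem *Maximum Weighted Subgraph with Bounded Stability Number* (MWS-BSN). Their main theorem [2, Theorem 12] states that the *Lifted Cover Inequalities* (LCIs), one for each maximal stable set with at least $k+1$ vertices, are facet defining for it.

In this note, we give a shorter proof under the same hypotheses. The hyperplane of an LCI misses the origin, so it suffices to show that the feasible points on it span $\mathbb{R}^n$ *linearly*. This can be checked one vertex at a time, each time within a set of only $k+1$ vertices.

The theorem has classical antecedents. For $k=1$, it is Padberg's theorem on clique inequalities [6], applied to the complement of $G$. Nemhauser and Trotter [5] extended clique facets to independence systems whose circuits have equal size, a setting which includes MWS-BSN. The theorem also follows from Laurent's extension [4] of Chvátal's critical graph criterion [1].[^1] We use none of these results, but we borrow two ideas. The feasible set attached to a vertex outside the stable set is the one used in [2]. The averaging identity (2) below is the usual way to invert the matrix $J-I$, where $J$ is the all-ones matrix. Our contribution is to combine the two so that nothing else is needed.

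Section 2 fixes the definitions and Section 3 contains the proof. Section 4 compares it with the earlier arguments, and Section 5 closes the note.

[^1]: Our account of [1, 4, 5, 6] is from memory and has not been checked against the full texts. The full text of [3] was not available to us.

## 2 Subgraphs with bounded stability number and lifted cover inequalities

As in [2], $k$ is a positive integer. We write $\chi^U \in \{0,1\}^n$ for the characteristic vector of $U \subseteq V$, and $e_v$ for the unit vector of a vertex $v$.

▶ **Definition 1.** A set $U \subseteq V$ is *feasible* if $\alpha(G[U]) \leq k$. The polytope of MWS-BSN is
$$P_k(G) := \operatorname{conv}\{\chi^U : U \text{ is feasible}\}.$$

▶ **Definition 2.** Let $S$ be an inclusion-wise maximal stable set of $G$ with $|S| \geq k+1$. The LCI of $S$ is
$$\sum_{i\in S} u_i \leq k. \tag{1}$$

Inequality (1) is valid for $P_k(G)$ whenever $S$ is stable, because $U \cap S$ is a stable set of $G[U]$. A valid inequality is *facet defining* if the face on which it holds with equality has dimension $\dim P_k(G)-1$.

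## 3 Lifted cover inequalities define facets

### 3.1 The proof

▶ **Theorem 3** ([2, Theorem 12]). *Let $k \geq 1$ and let $S$ be a maximal stable set of $G$ with $|S| \geq k+1$. Then (1) is facet defining for $P_k(G)$.*

**Proof.** Let $F$ be the face defined by (1), and let $L$ be its linear span. The characteristic vector of every $k$-subset of $S$ lies in $F$.

Given $v \in V$, choose a $k$-subset $T$ of $S\setminus\{v\}$, containing a neighbor of $v$ if $v \notin S$. This is possible since $|S| > k \geq 1$ and $S$ is maximal. Let $W := T \cup \{v\}$.

- If $v \notin S$, then $W$ has $k+1$ vertices and contains an edge, so it is feasible. As $W \cap S = T$, we have $\chi^W \in F \subseteq L$.
- If $v \in S$, then $W \subseteq S$, so
$$\chi^W = \frac{1}{k}\sum_{w\in W}\chi^{W\setminus\{w\}} \in L. \tag{2}$$

In both cases $e_v = \chi^W - \chi^T \in L$. Hence $L=\mathbb{R}^n$, so $F$ contains $n$ linearly independent points and $\dim F \geq n-1$. Since $0 \in P_k(G) \setminus F$, the face $F$ is proper, so $\dim F < \dim P_k(G) \leq n$. Thus $F$ is a facet. ◀

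### 3.2 The role of maximality

Maximality cannot be dropped. The following is the domination argument of [2, Proposition 9].

▶ **Observation 4.** *Let $k \geq 1$ and let $S$ be a stable set with $|S| \geq k+1$ which is not maximal. Then (1) is not facet defining for $P_k(G)$.*

**Proof.** Take $j \notin S$ such that $S \cup \{j\}$ is stable. Both $u_j + \sum_{i\in S}u_i \leq k$ and $u_j \geq 0$ are valid. The face of (1) therefore satisfies the two independent equations $\sum_{i\in S}u_i = k$ and $u_j=0$, and has dimension at most $n-2$. But $\dim P_k(G)=n$, since $P_k(G)$ contains the origin and all unit vectors. ◀

### 3.3 A small example: the 6-cycle

Let $G$ be the cycle with vertices $1,\dots,6$ in this order, and take $k=2$ and $S=\{1,3,5\}$. For $v=1$ and $v=2$, the proof gives
$$e_1=\tfrac12\left(\chi^{\{1,3\}}+\chi^{\{1,5\}}+\chi^{\{3,5\}}\right)-\chi^{\{3,5\}}, \qquad e_2=\chi^{\{1,2,3\}}-\chi^{\{1,3\}}.$$
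Each set appearing here is feasible and meets $S$ in two vertices. Rotating the cycle by two and by four positions gives the other unit vectors, so $u_1+u_3+u_5\leq 2$ is facet defining.

## 4 Comparison with earlier arguments

We know of three other routes to Theorem 3.

1. **Sequential lifting.** The proof in [2] first describes the polytope restricted to $S$ by a totally unimodular system, and argues that (1) is irredundant in it. It then invokes the fact that sequential lifting preserves facets. Finally, it sets up an integer program for each vertex outside $S$ and shows by induction that all lifting coefficients vanish. None of these steps occurs in our proof.

2. **Listing $n$ points.** The standard direct method uses three families of points: the $k$-subsets of a fixed $(k+1)$-subset of $S$, one point for each remaining vertex of $S$, and one for each vertex outside $S$. It then checks that their matrix is block triangular with a nonsingular block $J-I$. Our points only have to span, so $W$ can be chosen afresh for each vertex. This removes the second family and the matrix.

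3. **Comparing coefficients.** The standard indirect method, which underlies [1, 4], gives the shortest earlier argument we know. It establishes full dimension and takes an arbitrary equation $au=b$ satisfied by $F$. An exchange argument shows that $a$ is constant on $S$, after which one determines $b$ and shows that $a$ vanishes outside $S$. The characterization of facets by uniqueness of their equation completes the proof. We treat the vertices outside $S$ with the same pair of points, but identity (2) replaces the exchange argument and the determination of the equation. The single equality $L=\mathbb{R}^n$ then gives the dimensions of both the face and the polytope.

The saving over the first route is substantial. The other two are already elementary, and the saving over them is a matter of fewer steps rather than of a new technique.

## 5 Concluding remarks

We have shown that, for every graph and every $k \geq 1$, LCIs are facet defining because each unit vector is a difference $\chi^{T\cup\{v\}}-\chi^T$ of two vectors in the span of the face.

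The argument also covers the classical setting of [5]. Given a $(k+1)$-uniform hypergraph, call a vertex set feasible if it contains no hyperedge. Let $S$, with $|S| \geq k+1$, be maximal among the sets all of whose $(k+1)$-subsets are hyperedges. Inequality (1) is again valid. For $v \notin S$, maximality provides a $k$-subset $T$ of $S$ such that $T \cup \{v\}$ is not a hyperedge, and is therefore feasible. The rest of the proof of Theorem 3 is unchanged.
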